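\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,xspace}
\renewcommand\labelenumi{(\roman{enumi})}
\newcommand{\fmut}{\texttt{fmut}_\beta}
\newcommand{\oea}{$(1+1)$~EA\xspace}
\newcommand{\foea}{$(1+1)$~FEA$_\beta$\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\sloppy
\title{The Universality of Fast Mutation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heavy-tailed (``fast'') mutation was proposed by Doerr, Le, Makhmara, and Nguyen as a substitute for tuning the mutation rate. They showed that it loses only a polynomial factor on jump functions. We prove such a guarantee for \emph{every} fitness function with polynomially many values, and against dynamic as well as static rates.

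Let $f\colon\{0,1\}^n\to\R$ take $K$ values. Suppose that some rule for choosing the mutation rate in $[0,1/2]$ lets the \oea optimize $f$ in expected time $T$ from every initial point. The rule may be tailored to $f$ and may depend on the time and on all past fitness values of the current search point. Then the unmodified fast \oea has expected runtime at most $Kn^{O(1)}T$.

When a static rate is only known to be successful from a random initial point, we show that drawing a heavy-tailed rate once per run, with restarts, loses a factor of at most $\sqrt{nK}$ apart from logarithmic terms.

Three examples mark the limits of these results. In particular, one bit of feedback about moves on a plateau can give an exponential speed-up over all rules above. As an application, we determine on every graph, up to a polynomial factor, the worst-case time the fast \oea takes to find a maximum matching.
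\end{abstract}

\section{Introduction}

The best mutation rate for an evolutionary algorithm (EA) depends on the problem, and missing it can be expensive. Doerr, Le, Makhmara, and Nguyen~\cite{DLMN17} showed that on a jump function with gap $m$, a constant-factor deviation from the rate $m/n$ costs a factor exponential in $m$. Their remedy is to use in each iteration a fresh rate $\alpha/n$, where $\alpha$ follows a power law with exponent $\beta>1$. The resulting \foea is slower than the best static rate on this jump function by a factor of only $O(m^{\beta-0.5})$.

The hope behind this proposal is much broader, namely that one operator can replace the tuning of the mutation rate on landscapes we do not understand. Jump functions give limited evidence for this, since they are solved by a single lucky mutation. In general, an improvement comes at the end of a long random walk among points of equal fitness. Fast mutation imitates each single step of a tuned algorithm with reasonable probability, but the chance to imitate the whole walk is exponentially small in its length. The additional moves may also lead to regions that the tuned algorithm would never enter. Finally, a tuned algorithm need not be static. It may follow a schedule designed for the landscape.

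In this work, we show that none of this costs more than a polynomial factor per fitness level. We call a \emph{strategy} any rule that chooses the mutation operator from the time and the past fitness values of the current search point. It may know $f$ completely. Write $T^*_A(f)$ for the expected runtime of strategy $A$ from the worst initial point, and $T^*_\beta(f)$ for that of the \foea. Our main result (Theorem~\ref{thm:main}) is that for every $f$ with $K$ values and every strategy $A$ using rates in $[0,1/2]$,
\[T^*_\beta(f)=O\big(Kn^{\beta+1}\,T^*_A(f)\big).\]
With another factor of $n$, the strategy may also flip prescribed numbers of up to $n/2$ bits. If it uses only rates up to $m/n\le 1/4$, then the runtime of the \foea from a random initial point is
\[O\big(Km^{\beta-0.5}\,T^*_A(f)\log(2mT^*_A(f))\big).\]
So the factor $m^{\beta-0.5}$ found for jump functions reappears on all landscapes.

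Many unweighted combinatorial problems, such as MaxSAT, maximum cut, vertex cover, and matching, have polynomially many fitness values. On each of their instances, a polynomial guarantee from all initial points for any static rate, any schedule, any fitness-dependent rate, or stagnation detection therefore implies one for fast mutation. We also characterize the landscapes on which such a guarantee exists (Corollary~\ref{cor:char}).

An algorithm can be successful from a random initial point merely because it usually avoids some trap. Fast mutation need not inherit this. Our second result (Theorem~\ref{thm:restart}) shows that heavy tails still work in this case when the rate is drawn once per run. If a static rate $m/n\ge 1/n$ finds the optimum with constant probability within $T$ iterations and $L$ fitness improvements, then a parameter-free restart algorithm takes expected time
\[O\big(T\sqrt{mL}\,\log^{4.5}(mT)\big).\]
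This holds for all real-valued $f$. The reason is that moves between equally fit points, however numerous, add little to the sensitivity of the \oea to its rate.

Theorem~\ref{thm:limits} shows where the main result ends. The factor $K$ cannot be replaced by $K^{1-\varepsilon}$. Moreover, a rule that may observe whether the current search point has changed can create drift on a flat plateau, and so be exponentially faster than every strategy.

Finally, we apply our method to the maximum matching problem. On every graph, the worst-case runtime of the \foea is, up to a polynomial factor, the number of near-maximum matchings divided by the number of maximum matchings. No strategy does essentially better.

\section{Related Work}

\subsection{Static Mutation Rates}

The rate $1/n$ is asymptotically optimal on linear functions~\cite{Wit13}, and $m/n$ on jump functions~\cite{DLMN17}. Kelley~\cite{Kel26} recently constructed functions whose optimal rate approaches any given constant in $(0,1)$. Wang~\cite{Wan26} studies the sign of the derivative of the runtime with respect to the rate for particular families. We know of no earlier sensitivity bound for arbitrary functions in which neutral moves enter only logarithmically.

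\subsection{Dynamic Mutation Rates}

Jansen and Wegener~\cite{JW06} showed that from a random initial point, a cyclic schedule can be drastically better or worse than a static rate. Stagnation detection~\cite{RW22,DR23} raises the mutation strength after a long time without improvement and avoids the loss factor of fast mutation on jump functions. The closest general result is due to He, He, and Dong~\cite{HHD12}. Using spectral radii, they show that a mixture of operators is asymptotically no worse than its \emph{worst} component. They consider time-homogeneous algorithms that reject ties, so no walks on plateaus occur.

\subsection{Heavy-Tailed Mutation Operators}

Heavy-tailed operators have been analyzed, for example, for submodular problems~\cite{FGQW18} and in crossover-based algorithms~\cite{ABD22}. It is observed in~\cite{DLMN17} that proofs for the rate $1/n$ carry over to fast mutation when they tolerate interleaved mutation steps, as fitness level arguments do. Our result needs no assumption on how a bound was proven. On the negative side, Lengler~\cite{Len20} showed that power laws with exponent below $2$ lead to exponential runtimes on certain monotone functions. His construction uses exponentially many fitness values, and Theorem~\ref{thm:main} explains why.

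\subsection{Methods}

Comparing reversible Markov chains through their off-diagonal entries goes back to Peskun~\cite{Pes73}, see also~\cite{DSC93}. Antipov and Doerr~\cite{AD21} used symmetric matrices to analyze a particular plateau, and Sanyal, Raja, and Biswas~\cite{SRB10} related the success of the Metropolis algorithm to conductance. Lemma~\ref{lem:union} is a variant of Gao's quantum union bound~\cite{Gao15}, with a proof following O'Donnell and Venkateswaran~\cite{OV22}. Lemma~\ref{lem:sens} bounds a probability current by entropy production, an idea from stochastic thermodynamics~\cite{SST16}. The encoding of paths in Section~\ref{sec:matching} is that of Jerrum and Sinclair~\cite{JS89}.

\section{Preliminaries}

We write $[a..b]$ for the set of integers in $[a,b]$, $H(x,y)$ for the Hamming distance, and $|x|$ for the number of ones in $x$. By $\|\cdot\|$ we mean the Euclidean norm and its operator norm. We use the Schur test: a non-negative matrix with row sums at most $a$ and column sums at most $b$ has norm at most $\sqrt{ab}$. Throughout, $n\ge4$, and implicit constants may depend on the constant $\beta>1$, but never on the fitness function.

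\subsection{The \oea and Mutation Strategies}

Let $f\colon\{0,1\}^n\to\R$ take $K\ge2$ values. In each iteration, the \oea mutates its current point $x$ into $y$ with probability $P(x,y)$ and replaces $x$ by $y$ if $f(y)\ge f(x)$. We speak of an \emph{improvement} if $f(y)>f(x)$. All our operators $P$ are symmetric stochastic matrices.

\emph{Standard-bit mutation} with rate $p\in[0,1/2]$ is $P_p(x,y)=p^{H(x,y)}(1-p)^{n-H(x,y)}$. The operator $F_k$ flips a uniformly random set of $k$ bits. The \foea uses the operator $\fmut$ of~\cite{DLMN17}, that is,
\[P^\beta=\frac1C\sum_{\alpha\in[1..n/2]}\alpha^{-\beta}P_{\alpha/n},\qquad C=\sum_{\alpha\in[1..n/2]}\alpha^{-\beta}=O(1).\]

A \emph{strategy} $A$ chooses in each iteration an operator $P_p$ with $p\le1/2$ or $F_k$ with $k\in[1..n/2]$. It also chooses whether ties are accepted in this iteration. These choices may depend on $f$, on the time, on private random bits, and on the fitness values of the current point in all iterations so far. This includes success-based rules that count only improvements as successes. It excludes rules that react to ties or to the fitness of rejected offspring.

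Let $T_A(f)$ be the expected number of iterations until an optimum is found from a uniformly random initial point. Let $T_A^*(f)$ be the maximum of this expectation over all fixed initial points. We use the subscripts $P$ and $\beta$ for a static operator $P$ and for the \foea. Let $W_A(f)$ be the least $w$ such that from every non-optimal initial point, $A$ makes an improvement within $w$ iterations with probability at least $1/2$. By Markov's inequality, $W_A(f)\le2T_A^*(f)$. Our results extend to the time to reach a target fitness $v$ by replacing $f$ with $\min\{f,v\}$.

\subsection{Fitness Levels}

A \emph{level} is the set $S$ of all points of one non-optimal fitness value. For an operator $P$, let $Q\in\R^{S\times S}$ contain the transition probabilities of the \oea inside $S$. This \emph{level matrix} is the restriction of $P$ to $S\times S$ plus the diagonal matrix of rejection probabilities. It is symmetric and non-negative with row sums at most $1$. For $\psi\in\R^S$,
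\begin{equation}\label{eq:form}
\cE_P(\psi):=\ip{\psi}{(I-Q)\psi}
=\sum_{\{x,y\}\subseteq S}P(x,y)(\psi(x)-\psi(y))^2
+\sum_{\substack{x\in S\\ f(y)>f(x)}}P(x,y)\psi(x)^2 .
\end{equation}
In an iteration that rejects ties, $Q$ is diagonal and the first sum is absent. With ties accepted, we define
\[\lambda_P(S)=\min_{\|\psi\|=1}\cE_P(\psi),\qquad \lambda_P(f)=\min_S\lambda_P(S).\]
By the Perron--Frobenius theorem, $\|Q\|=1-\lambda_P(S)$, and the minimum is attained by a non-negative eigenvector. We write $\cE_\beta$ and $\lambda_\beta$ when $P=P^\beta$.

\section{Static and Dynamic Mutation Operators}

In this section, we show that $1/\lambda_P(f)$ is essentially the time per improvement of a static operator $P$. We then show that no strategy built from operators dominated by $P$ has a much smaller worst-case waiting time.

The first result is a version of the fitness level method~\cite{Weg01} in which an eigenvalue takes the place of the probability to leave a level.

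\begin{theorem}\label{thm:static}
Let $P$ be an operator with $\lambda:=\lambda_P(f)>0$. For $L\in\N$, let $\tau_L$ be the time until the \oea with operator $P$ has found an optimum or made $L$ improvements. From a uniformly random initial point, $\E[\tau_L]=O(L\lambda^{-1}\log(2/\lambda))$. Moreover,
\[\lambda^{-1}\le T_P^*(f)=O\big(\lambda^{-1}(n+K\log(2/\lambda))\big).\]
\end{theorem}

\begin{proof}
On the non-optimal points, the transition matrix is $\bar Q+J$. Here $\bar Q$ is block diagonal with the level matrices as blocks, and $J(x,y)=P(x,y)$ if $f(y)>f(x)$ and $J(x,y)=0$ otherwise. We have $\|\bar Q\|=1-\lambda$, and $\|J\|\le1$ by the Schur test.

Let $\mu$ be the initial distribution and $\mathbf 1$ the all-ones vector, both restricted to the non-optimal points. Then $\Pr[\tau_L>t]$ is the sum of $\mu^\top M\mathbf 1$ over all products $M$ of $t$ factors $\bar Q$ or $J$ with fewer than $L$ factors $J$. With $c=\|\mu\|\|\mathbf 1\|$, we obtain
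\begin{align*}
\Pr[\tau_L>t]&\le c\sum_{j<L}\binom tj(1-\lambda)^{t-j}
\le c\Big(\frac2\lambda\Big)^L\sum_{j=0}^t\binom tj\Big(\frac\lambda2\Big)^j(1-\lambda)^{t-j}\\
&=c\Big(\frac2\lambda\Big)^L\Big(1-\frac\lambda2\Big)^t.
\end{align*}
We have $c\le1$ for the uniform distribution and $c\le2^{n/2}$ always. Summing the minimum of $1$ and this bound over $t$ gives both upper bounds, since $\tau_K$ is the optimization time.

For the lower bound, start in a level with $\lambda_P(S)=\lambda$, with distribution proportional to the non-negative eigenvector. The time to leave $S$ is then geometric with mean $1/\lambda$.
\end{proof}

A strategy multiplies different level matrices, which in general have no common eigenvector. We handle such products with the following lemma.

\begin{lemma}\label{lem:union}
Let $Q_1,\dots,Q_w$ be symmetric matrices with eigenvalues in $[-1+\gamma,1]$, where $\gamma>0$. Let $\varphi$ be a unit vector and $E=\sum_t\ip{\varphi}{(I-Q_t)\varphi}$. Then $\ip{\varphi}{Q_1\cdots Q_w\varphi}\ge1-2E/\gamma$.
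\end{lemma}

\begin{proof}
Let $\varphi_0=\varphi$ and $\varphi_t=Q_t\varphi_{t-1}$. By transposition, the quantity to be bounded is $a=\ip{\varphi}{\varphi_w}$. Put $d_t=\ip{\varphi_{t-1}}{(I-Q_t)\varphi_{t-1}}$. Each eigenvalue $z$ of $Q_t$ satisfies $\gamma(1-z)\le1-z^2$, so $\gamma d_t\le\|\varphi_{t-1}\|^2-\|\varphi_t\|^2$. Hence
\[\gamma\sum_td_t\le1-\|\varphi_w\|^2\le1-a^2\le2(1-a).\]
As the matrices $I-Q_t$ are positive semidefinite, the Cauchy--Schwarz inequality gives
\[1-a=\sum_t\ip{\varphi}{(I-Q_t)\varphi_{t-1}}\le\Big(E\sum_td_t\Big)^{1/2}\le\big(2E(1-a)/\gamma\big)^{1/2}.\]
Thus $1-a\le2E/\gamma$.
\end{proof}

We say that $P'$ is \emph{$\rho$-dominated} by $P$ if $P'(x,y)\le\rho P(x,y)$ for all $x\ne y$. By~\eqref{eq:form}, this implies $\cE_{P'}\le\rho\cE_P$.

\begin{theorem}\label{thm:dynamic}
Let $A$ be a strategy.
\begin{enumerate}
\item If $S$ is a level and $B$ is the set of all fitter points, then $W_A(f)\ge|S|/(2|B|)$.
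\item If $A$ uses only standard-bit mutation and all its operators are $\rho$-dominated by $P$, then $W_A(f)\ge1/(7\rho\lambda_P(f))$.
\item If $P_{1/2}$ and all operators of $A$ are $\rho$-dominated by $P$, then $W_A(f)\ge1/(14n\rho\lambda_P(f))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that $w=W_A(f)$ is finite. Start $A$ in a level $S$ and fix its private random bits. Until the first improvement, $A$ sees a constant fitness value. Hence it uses a sequence of level matrices $Q_1,Q_2,\dots$ that depends neither on the initial point nor on the trajectory.

For (i), start uniformly in $S$. The $Q_t$ have column sums at most $1$, so each point of $S$ has probability at most $1/|S|$ at all times. The operators have column sums $1$, so each iteration leads from $S$ to $B$ with probability at most $|B|/|S|$. Thus $w|B|/|S|\ge1/2$.

For (ii) and (iii), choose $S$ and a unit vector $\varphi$ with $\cE_P(\varphi)=\lambda:=\lambda_P(f)$. Let $M$ be the expectation of $Q_1\cdots Q_w$ over the private random bits. The sum of row $x$ of $M$ is the probability of no improvement when starting in $x$, so it is at most $1/2$. The column sums are at most $1$. If all eigenvalues of the $Q_t$ are at least $-1+\gamma$, then Lemma~\ref{lem:union} and the Schur test give
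\[1-2w\rho\lambda/\gamma\le\ip{\varphi}{M\varphi}\le\|M\|\le1/\sqrt2,\]
and hence $w\ge\gamma/(7\rho\lambda)$.

The matrix $P_p$ is a tensor power of a $2\times2$ matrix with eigenvalues $1$ and $1-2p\ge0$. So $P_p$ and its level matrices are positive semidefinite, and $\gamma=1$ proves~(ii).

For (iii), suppose first that $|S|>2^{n-1}$. The second sum in~\eqref{eq:form} shows $\lambda\ge|B|2^{-n}/\rho$, so (i) yields $w\ge1/(4\rho\lambda)$.

Now let $|S|\le2^{n-1}$. We show that $\gamma=1/(2n)$ is admissible. The functions $\chi_V(x)=(-1)^{\sum_{i\in V}x_i}$, $V\subseteq[1..n]$, form an orthogonal eigenbasis of $F_k$. The eigenvalue of $\chi_V$ is $2\Pr[|V\cap Z|\text{ even}]-1$, where $Z$ is a uniform $k$-set. Let $\emptyset\ne V\ne[1..n]$. Obtain a second uniform $k$-set $Z'$ by exchanging a random element of $Z$ with a random element outside $Z$. The complete bipartite graph between $Z$ and its complement is $k$-edge-connected, so at least $k$ of its $k(n-k)$ edges have exactly one end in $V$. Thus $|V\cap Z|$ and $|V\cap Z'|$ differ in parity with probability at least $1/n$, which implies $2\Pr[|V\cap Z|\text{ even}]\ge1/n$.

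Consequently, all eigenvalues of $F_k$ except that of $\chi_{[1..n]}$ are at least $-1+1/n$. If a unit vector $\psi$ is supported on $S$, its projection onto $\chi_{[1..n]}$ has squared length at most $|S|2^{-n}\le1/2$. Hence $\ip{\psi}{F_k\psi}\ge-1+1/(2n)$. Adding the non-negative diagonal preserves this bound, and for iterations rejecting ties it is trivial.
\end{proof}

\section{Analysis of Heavy-Tailed Mutation Operators}

We now combine the two theorems to prove our main result. We then treat random initial points, show the limits of the result, and give an application.

\subsection{The Operator $\fmut$ Dominates the Classic Operators}

Part (iii) of the following lemma is essentially Lemma~3 in the arXiv version of~\cite{DLMN17}.

\begin{lemma}\label{lem:dom}
The following operators are $\rho$-dominated by $P^\beta$.
\begin{enumerate}
\item $P_p$ for $p\le m/n$ and $m\in[1..n/4]$, with $\rho=O(m^{\beta-0.5})$.
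\item $P_p$ for $p\le1/2$, with $\rho=O(n^\beta)$.
\item $F_k$ for $k\in[1..n/2]$, with $\rho=O(k^\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H(x,y)=k\ge1$ and $b_k(\alpha)=(\alpha/n)^k(1-\alpha/n)^{n-k}$. This function increases on $[0,k]$ and decreases on $[k,n]$. For $j,\alpha\in[1..n/2]$, the inequality $\ln z\le z-1$ gives
\begin{equation}\label{eq:kl}
\ln\frac{b_j(j)}{b_j(\alpha)}\le\frac{n(j-\alpha)^2}{\alpha(n-\alpha)}\le\frac{2(j-\alpha)^2}{\alpha}.
\end{equation}

(i) Let $j=\min\{k,m\}$, so that $P_p(x,y)\le b_k(j)$. There are at least $\sqrt j$ integers $\alpha\in[j..j+\sqrt j]$, all at most $2j\le n/2$. Since $k\ge j$ and $\alpha\ge j$, each satisfies $b_k(\alpha)/b_k(j)\ge b_j(\alpha)/b_j(j)\ge e^{-2}$. Hence $P^\beta(x,y)=\Omega(j^{0.5-\beta})\,b_k(j)$.

(ii) If $k\le n/2$, then $P_p(x,y)\le b_k(k)$. Otherwise $P_p(x,y)\le2^{-n}\le4b_k(\lfloor n/2\rfloor)$. Each value of $\alpha$ is chosen with probability $\Omega(n^{-\beta})$.

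(iii) There are at least $\sqrt k/2$ integers $\alpha\in[k-\sqrt k/2..k]$. They are at least $k/2$, so $b_k(\alpha)\ge b_k(k)/e$ by~\eqref{eq:kl}. By Stirling's formula, $b_k(k)=\Omega(k^{-0.5})\binom nk^{-1}$. Hence $P^\beta(x,y)=\Omega(k^{-\beta})\binom nk^{-1}$.
\end{proof}

\subsection{Runtime Analysis for the \foea on Arbitrary Functions}

\begin{theorem}\label{thm:main}
Let $f\colon\{0,1\}^n\to\R$ take $K$ values, let $A$ be any strategy, and let $W=W_A(f)\le2T_A^*(f)$. Put
\[R=\begin{cases}
m^{\beta-0.5}&\text{if $A$ uses only operators $P_p$ with $p\le m/n$, where $m\in[1..n/4]$,}\\
n^{\beta}&\text{if $A$ uses only operators $P_p$,}\\
n^{\beta+1}&\text{in general.}
\end{cases}\]
Then $1/\lambda_\beta(f)=O(RW)$ and
\[T_\beta(f)=O\big(KRW\log(2RW)\big),\qquad T_\beta^*(f)=O(nKRW).\]
Regardless of $K$, the \foea with random initial point finds an optimum or makes $L$ improvements in expected time $O(LRW\log(2RW))$.
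\end{theorem}

\begin{proof}
Theorem~\ref{thm:dynamic} with $P=P^\beta$ and Lemma~\ref{lem:dom} give $1/\lambda_\beta(f)=O(RW)$. By Lemma~\ref{lem:dom}(ii) for $p=1/2$ and the second sum in~\eqref{eq:form}, we also have $\lambda_\beta(f)=\Omega(n^{-\beta}2^{-n})$. Hence $\log(2/\lambda_\beta(f))$ is both $O(\log(2RW))$ and $O(n)$. All claims now follow from Theorem~\ref{thm:static}.
\end{proof}

For polynomially many fitness values, there is consequently only one kind of obstacle. It is a set of equally fit points that is hard to leave with every rate. Note that in (iii) below the rate may depend on the set.

\begin{corollary}\label{cor:char}
For a sequence of functions $f_n\colon\{0,1\}^n\to\R$ with $n^{O(1)}$ values, the following are equivalent.
\begin{enumerate}
\item $T_\beta^*(f_n)=n^{O(1)}$.
\item There are strategies $A_n$ with $T^*_{A_n}(f_n)=n^{O(1)}$.
\item There is a constant $c$ such that for every non-empty subset $X$ of a level of $f_n$, there is a rate $p\le1/2$ for which one iteration of the \oea, started uniformly in $X$, leaves $X$ with probability at least $n^{-c}$.
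\end{enumerate}
\end{corollary}

\begin{proof}
Since the \foea is a strategy, (i) implies (ii). The probability in (iii) equals $\cE_{P_p}(\mathbf 1_X)/|X|$. Under (ii), Theorem~\ref{thm:main} gives $\cE_\beta(\mathbf 1_X)/|X|\ge\lambda_\beta(f_n)\ge n^{-O(1)}$. As $\cE_\beta$ is an average of forms $\cE_{P_p}$, this proves (iii).

Assume (iii). By Lemma~\ref{lem:dom}(ii), $\cE_\beta(\mathbf 1_X)\ge\Phi|X|$ for all $X$, where $\Phi=\Omega(n^{-c-\beta})$. We use the standard Cheeger argument~\cite{LS88}. Let $\psi\ge0$ be a unit vector on a level, extended by zero to the fitter points. Integrating over the sets $X=\{\psi^2>s\}$, $s>0$, and applying Cauchy--Schwarz gives
\[\Phi\le\sum P^\beta(x,y)\,|\psi(x)^2-\psi(y)^2|\le\sqrt{2\cE_\beta(\psi)},\]
where the sum runs over the pairs occurring in~\eqref{eq:form}. So $\lambda_\beta(f_n)\ge\Phi^2/2$, and Theorem~\ref{thm:static} yields (i).
\end{proof}

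\subsection{Random Initial Points: One Heavy-Tailed Rate per Run}

Fix a constant $\delta\in(0,1]$. For integers $T\ge2$ and $L\in[1..T]$, call a rate $p\in(0,1/2]$ \emph{$(T,L)$-successful} if, with probability at least $\delta$, the \oea with rate $p$ and a uniformly random initial point finds an optimum within $T$ iterations and with at most $L$ improvements. The last condition is void for $L=\min\{K,T\}$. Write $\theta(p)=\ln(p/(1-p))$.

Comparing the likelihoods of whole runs shows that a successful rate of order $1/n$ tolerates relative errors of order $1/\sqrt T$. The next lemma replaces $T$ by $L$, up to logarithmic factors.

\begin{lemma}\label{lem:sens}
There is a constant $c>0$, depending only on $\delta$, with the following property. Let $p$ be $(T,L)$-successful, $m=\max\{1,pn\}$, and $\eta=c/(\sqrt{mL}\,\ln^{1.5}T)$. Then for every $p'$ with $\theta(p)-\eta\le\theta(p')\le\theta(p)$, the \oea with rate $p'$ and a uniformly random initial point finds an optimum within $16T/\delta$ iterations with probability at least $\delta/8$.
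\end{lemma}

\begin{proof}
Let the iterations take place at the times of a Poisson process of intensity $1$ on $[0,D]$, where $D=2T$. A state $s=(x,j)$ consists of the current point and the number of improvements so far. We freeze the process when $j=L+1$ and discard unreachable states.

Consider a rate $p'\le p$ and let $\theta=\theta(p')$. From a state $(x,j)$ with $j\le L$ there are \emph{neutral} transitions to $(y,j)$ for $y\ne x$ with $f(y)=f(x)$, and \emph{improving} transitions to $(y,j+1)$ for $f(y)>f(x)$. Both have intensity $\kappa(s,s')=P_{p'}(x,y)$, and
\[g(s,s'):=\tfrac{d}{d\theta}\ln\kappa(s,s')=H(x,y)-p'n.\]
On neutral transitions, $\kappa$ and $g$ are symmetric. Let $\mu_t$ be the distribution at time $t$. It is positive for $t>0$. Let $q(\theta)$ be the probability that at time $D$ the point is optimal and $j\le L$. We bound $dq/d\theta$ in three steps.

\emph{Step 1: the derivative.} Let $h_t(s)$ be the probability of this final event given state $s$ at time $t$, and let $\Delta=h_t(s')-h_t(s)$. Let $\omega$ be the measure $\mu_t(s)\kappa(s,s')\,dt$ on triples $(t,s,s')$. Differentiating the matrix exponential gives the first of the relations
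\begin{equation}\label{eq:resp}
\frac{dq}{d\theta}=\int g\Delta\,d\omega,\qquad \int\Delta^2\,d\omega\le1.
\end{equation}
The second holds because, by the Kolmogorov equations, $\sum_s\mu_t(s)h_t(s)^2\in[0,1]$ has time derivative $\sum_{s,s'}\mu_t(s)\kappa(s,s')\Delta^2$.

\emph{Step 2: neutral transitions nearly cancel.} Define
\[\sigma_t=\sum_{\{s,s'\}\text{ neutral}}\kappa(s,s')\,(\mu_t(s)-\mu_t(s'))\ln\frac{\mu_t(s)}{\mu_t(s')}\ge0.\]
Let $a_t$ and $b_t$ be the sums of $\mu_t(s)\kappa(s,s')$ and of $\mu_t(s')\kappa(s,s')$, respectively, over the improving transitions. Since $P_{p'}$ has column sums $1$, we have $b_t\le1$. By the log-sum inequality, the entropy $\Ent_t=-\sum_s\mu_t(s)\ln\mu_t(s)$ satisfies
\[\frac{d}{dt}\Ent_t=\sum_{s,s'}\mu_t(s)\kappa(s,s')\ln\frac{\mu_t(s)}{\mu_t(s')}
\ge\sigma_t+a_t\ln\frac{a_t}{b_t}\ge\sigma_t-a_t\ln D-\frac1D.\]
The last step uses $z\ln z\ge-1$ for $z=a_tD$. We have $\Ent_0=n\ln2$ and $\Ent_D\le n\ln2+\ln(L+2)$. Also $\int_0^Da_t\,dt\le L+1$, as this is the expected number of improvements. Therefore
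\begin{equation}\label{eq:ent}
\int_0^D\sigma_t\,dt\le\ln(L+2)+(L+1)\ln D+1=O(L\ln T).
\end{equation}

\emph{Step 3: the estimate.} Let $\Gamma=8\sqrt m\ln D$. We split the first integral in~\eqref{eq:resp} into three parts and apply Cauchy--Schwarz to each.

A centered $\mathrm{Bin}(n,p')$ variable $G$ has $\E[G^4]\le4m^2$, and $\Pr[|G|>\Gamma]\le2D^{-8}$ by Bernstein's inequality. Hence $\int_{|g|>\Gamma}g^2\,d\omega\le D\sqrt{8m^2D^{-8}}\le\Gamma^2$. So the transitions with $|g|>\Gamma$ contribute at most $\Gamma$ in absolute value.

The remaining improving transitions have $\omega$-measure at most $L+1$ and contribute at most $\Gamma\sqrt{L+1}$.

For a remaining neutral pair $\{s,s'\}$, put $u=\mu_t(s)$ and $v=\mu_t(s')$. Its two directions together give $\kappa g\,(u-v)\Delta$. These pairs therefore contribute at most
\[\Gamma\bigg(\int_0^D\sum_{\{s,s'\}}\kappa\,\frac{(u-v)^2}{u+v}\,dt\bigg)^{1/2}\bigg(\int_0^D\sum_{\{s,s'\}}\kappa\,(u+v)\Delta^2\,dt\bigg)^{1/2}.\]
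The last factor is at most $1$ by~\eqref{eq:resp}. Since $(u-v)^2/(u+v)\le(u-v)\ln(u/v)$, the middle factor is $O(\sqrt{L\ln T})$ by~\eqref{eq:ent}.

Altogether, $|dq/d\theta|=O(\sqrt{mL}\,\ln^{1.5}T)$ for all $\theta\le\theta(p)$. The number $N$ of iterations in $[0,D]$ is Poisson with mean $2T$. Chebyshev's inequality gives $\Pr[N\ge T]\ge1/2$, so $q(\theta(p))\ge\delta/2$. For small enough $c$, it follows that $q\ge\delta/4$ on $[\theta(p)-\eta,\theta(p)]$. Since $\Pr[N>16T/\delta]\le\delta/8$, the claim follows.
\end{proof}

\textbf{The restart algorithm.} A run draws $\xi$ from the standard Cauchy distribution and sets its rate $p'$ by $\theta(p')=\min\{0,\xi-\ln n\}$. It then executes the \oea with this rate from a uniformly random point. Independent runs are cut off after $1,1,2,1,1,2,4,\dots$ iterations, the universal sequence of Luby, Sinclair, and Zuckerman~\cite{LSZ93}. They proved that if a run succeeds within $t$ steps with probability $q$, then the expected total time is $O((t/q)\log(2t/q))$.

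\begin{theorem}\label{thm:restart}
Let $f\colon\{0,1\}^n\to\R$ be arbitrary. If some rate $p$ is $(T,L)$-successful and $m=\max\{1,pn\}$, then the restart algorithm finds an optimum in expected time $O(T\sqrt{mL}\,\log^{4.5}(mT))$.
\end{theorem}

\begin{proof}
If $pn<\delta/(2T)$, then the probability that rate $p$ flips any bit in $T$ iterations is at most $\delta/2$. So a random point is optimal with probability at least $\delta/2$, and the claim is trivial.

Otherwise, $\xi^*=\theta(p)+\ln n$ satisfies $|\xi^*|=O(\log(mT))$. Hence $\xi\in[\xi^*-\eta,\xi^*]$ with probability $\Omega(\eta/\log^2(mT))$. By Lemma~\ref{lem:sens}, a run succeeds within $O(T)$ iterations with probability $\Omega(1/(\sqrt{mL}\,\log^{3.5}(mT)))$. The bound of~\cite{LSZ93} together with $L\le T$ completes the proof.
\end{proof}

\subsection{Lower Bounds: The Limits of Universality}

Theorem~\ref{thm:main} asks for progress from every initial point, loses a factor of $K$, and restricts what a strategy may observe. We give one example for each restriction. The first also shows that Theorem~\ref{thm:restart} fails for restarts of the \foea itself. The second borrows the idea of a moving target from the functions in~\cite{Len20}. The third is in the spirit of lifted Markov chains~\cite{DHN00}.

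\begin{theorem}\label{thm:limits}
Let $1<\beta<2$ and let $n$ be a sufficiently large multiple of $5$.
\begin{enumerate}
\item There is an $f$ with $n+1$ values such that, from a random initial point, rate $1/n$ succeeds within $n\ln^2n$ iterations with probability at least $1/4-o(1)$, whereas the \foea succeeds within $2^{n/4}$ iterations with probability $\exp(-\Omega(n^{2-\beta}))$.
\item There is an $f$ with $K=2^{n^{\Omega(1)}}$ values such that $T^*_{F_1}(f)=O(n^2\log n)$ and $T_\beta^*(f)=\Omega(K/n^2)$.
\item There is an $f$ with $O(n)$ values such that $T_A^*(f)=\Omega(2^{n/5})$ for every strategy $A$, whereas a \oea that switches between two suitable rates whenever its current point changes has polynomial expected runtime from every initial point.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $x=(y,z)$ with $z\in\{0,1\}^2$. Let $f(x)=|y|$ if $z=00$, $f(x)=n-2.5$ if $z=11$, and $f(x)=-1$ otherwise. We call the level $z=11$ the trap.

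With probability $1/4$, we start with $z=00$. With rate $1/n$, the probability that both bits of $z$ flip in one of the first $n\ln^2n$ iterations is $o(1)$. If such offspring are discarded, the fitness level method gives an expected runtime of $O(n\log n)$. Markov's inequality proves the first claim.

The \foea chooses $\alpha\ge n/4$ with probability $\Omega(n^{1-\beta})$, and then creates $z=11$ with probability at least $1/16$. So after $\lfloor n/2\rfloor$ iterations it is in the trap or at the optimum, except with probability $\exp(-\Omega(n^{2-\beta}))$. Since $P^\beta$ has column sums $1$, the largest probability of a single point at most doubles in each iteration. At this time it is therefore at most $2^{-n/2}$. As in Theorem~\ref{thm:dynamic}(i), the runs now in the trap add at most $2^{-n/2}$ to the success probability in each later iteration. This proves the second claim.

\medskip
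(ii) Let $k=\lfloor n^{(2-\beta)/4}\rfloor$ and $d=n-k^2$. The long $k$-path (see~\cite{Sud13}) is a sequence $c_1=0^{k^2},c_2,\dots,c_N$ in $\{0,1\}^{k^2}$ with $N=k2^k-k+1$. It satisfies $H(c_i,c_j)=|i-j|$ if $|i-j|<k$, and $H(c_i,c_j)\ge k$ otherwise. Choose $a_1,\dots,a_N\in\{0,1\}^d$ independently and uniformly. For $y\in\{0,1\}^d$, put $\tilde f(y,c_i)=in-H(y,a_i)$, and $\tilde f(y,c)=-|c|$ for $c$ off the path. Obtain $f$ from $\tilde f$ by giving all points $(a_i,c_i)$ the optimal value $(N+1)n$. Then $N\le K=O(nN)$.

One-bit flips reach the path in expected time $O(n\log n)$. They then stay at each $c_i$ for expected time $O(n\log n)$ before advancing or finishing. With probability at least $1/(d+1)$, all bits of $y$ are tried before the one bit that advances on the path, and then an optimum is found. So $T^*_{F_1}(f)=O(n^2\log n)$ for every choice of the $a_i$.

Now run the \foea on $\tilde f$ for $2^{k-1}$ iterations from $(0^d,c_1)$. This agrees with the run on $f$ until an optimum of $f$ is sampled. The second component evolves independently of the $a_i$. It is mutated into a given point at distance at least $k$ with probability at most $\max_pp^k(1-p)^{k^2-k}\le k^{-k}$. Since $2^kNk^{-k}=o(1)$, with probability $1-o(1)$ each iteration advances by less than $k$ positions, and $c_N$ is not reached.

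Considering $\alpha\in[n/(2k^2)..n/k^2]$, each iteration at $c_i\ne c_N$ advances with probability $\Omega((n/k^2)^{1-\beta}k^{-2})$. As $(n/k^2)^{2-\beta}\ge k^2$, a stay exceeds $d/2$ iterations with probability $e^{-\Omega(k^2)}$. Hence with probability $1-o(1)$, no stay does.

Fix the flipped positions of all iterations so that this holds. Fix also $i$ and all $a_j$ with $j\ne i$. The run then depends on $a_i$ only through at most $d/2$ acceptance decisions. So there are at most $2^{d/2}$ possible runs, each sampling at most $2^k$ points, and $(a_i,c_i)$ is sampled with probability at most $2^{k-d/2}$. The sum over all $i$ is $o(1)$. Thus for some choice of the $a_i$, we have $T_\beta^*(f)=\Omega(2^k)=\Omega(K/n^2)$.

\medskip
(iii) Let $d=n/5$. Encode $(u,i)\in\{0,1\}^d\times[0..d]$ as $u_1u_1\cdots u_du_d\,1^{3i}0^{3(d-i)}$. Let $Z$ consist of the encodings whose \emph{type} $|u|-i$ is $0$ or $1$. The \emph{height} of such a point is $|u|+i$. The two points of height $0$ and $2d$ have fitness $1$, and the other points of $Z$ have fitness $0$. The fitness of any other point is minus its distance to $Z$. The level of fitness $0$ has at least $2^d$ points, so Theorem~\ref{thm:dynamic}(i) gives the lower bound.

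Within $Z$, a non-optimal point has no point at distance $1$, between $1$ and $d$ points at distance $2$, and exactly one at distance $3$. Moves of length $2$ and $3$ change the type and change the height by one. From type $0$, a move of length $2$ goes up and a move of length $3$ goes down. From type $1$, it is the other way round.

Use a low and a high rate, with odds $z=p/(1-p)$ equal to $n^{-10}$ and $n^{-7}$. Outside $Z$, each iteration improves with probability $\Omega(n^{-10})$, so $Z$ is reached in polynomial expected time. From a non-optimal $x\in Z$, the next move takes expected time $O(n^{20})$. It leads to $y\in Z\setminus\{x\}$ with probability proportional to $z^{H(x,y)}$, and the points at distance at least $4$ have total weight at most $2n^4z^4$. Hence with probability $1-O(n^{-10})$, a low-rate move has length $2$ and a high-rate move has length $2$ or $3$. A high-rate move has length $3$ with probability at least $n^{-8}$.

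A \emph{round} is a low-rate move followed by a high-rate move. A round with lengths $(2,2)$ preserves type and height. A round with lengths $(2,3)$ preserves the type and changes the height by $2$, in a direction determined by the type. With probability $1-o(1)$, the next $n^9$ rounds either reach an optimum or are all of these two kinds, with at least $d$ of the second kind. The latter also forces the height to reach $0$ or $2d$. This holds from every point of $Z$, so the expected runtime is polynomial.
\end{proof}

\subsection{The Maximum Matching Problem}\label{sec:matching}

Consider a graph with $n$ edges and one bit per edge. As in~\cite{GW03,DLMN17}, the fitness first minimizes the penalty $\sum_v\max\{0,\deg_x(v)-1\}$ and then maximizes $|x|$, so $K=O(n^2)$. The approximation guarantee of~\cite{DLMN17} flips short augmenting paths in a single step. For exact solutions, the walks on plateaus are essential.

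Let $N_k$ be the number of matchings of size $k$, let $\nu$ be the maximum size of a matching, and let $r=N_{\nu-1}/N_\nu$. The sequence $(N_k)$ is log-concave~\cite{HL72}, so $N_k/N_{k+1}\le r$ for all $k<\nu$.

\begin{theorem}
On every graph, every strategy $A$ has $T_A^*(f)\ge r/4$. Both the \foea and the \oea with rate $1/n$ find a maximum matching from every initial point in expected time $O(n^5(1+r)\log(n(1+r)))$. On forests, this is $O(n^7\log n)$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:dynamic}(i). Let $P$ be either of the two operators. A point with positive penalty can be improved by a one-bit flip, so its level $S$ has $\lambda_P(S)=\Omega(1/n)$.

Now let $S$ be the set of matchings of size $k<\nu$, and extend $\psi\in\R^S$ by zero to the larger matchings. For $M\in S$ and a matching $M'$ of size $k+1$, choose a component of $M\triangle M'$ that is an augmenting path for $M$. Number its edges $e_1,\dots,e_{2\ell+1}$, starting at the end that is smaller in a fixed order of the vertices. Put $M_j=M\triangle\{e_1,\dots,e_{2j}\}\in S$ for $j\in[0..\ell]$, and $M_{\ell+1}=M_\ell\cup\{e_{2\ell+1}\}$. Each step $(M_j,M_{j+1})$ flips at most two bits, so $P(M_j,M_{j+1})=\Omega(n^{-2})$. By Cauchy--Schwarz,
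\[\psi(M)^2\le n\sum_{j=0}^{\ell}(\psi(M_j)-\psi(M_{j+1}))^2.\]

A given step is used by at most $N_k$ pairs $(M,M')$. Indeed, $M''=M'\triangle\{e_1,\dots,e_{2j+1}\}$ is a matching of size $k$. The step determines the added edge $e_{2j+1}$. Together with $M''$, it determines $M\triangle M'=M''\triangle(M_j\cup\{e_{2j+1}\})$, hence the path and its numbering, and hence $M$ and $M'$.

Summing over all pairs gives $N_{k+1}\|\psi\|^2=O(n^3N_k\cE_P(\psi))$. Thus $1/\lambda_P(f)=O(n^3(1+r))$, and Theorem~\ref{thm:static} gives the upper bound. Finally, every matching of size $\nu-1$ arises from a maximum matching by flipping a path. A forest has at most $n^2$ non-empty paths, so there $r\le n^2$.
\end{proof}

For randomized local search, a polynomial bound on trees is due to Giel and Wegener~\cite{GW06}.

\section{Conclusions}

We have shown that the robustness of fast mutation is not special to jump functions. On every landscape with polynomially many fitness values, its worst-case runtime is within a polynomial factor of that of every static, scheduled, or improvement-driven choice of the mutation strength. For random initial points, drawing a heavy-tailed rate once per run gives the corresponding guarantee against static rates.

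These results also indicate where parameter control can still make a large difference. To gain more than a polynomial factor in the worst-case runtime on such landscapes, a rule for the mutation rate of the \oea has to use information from iterations without improvement, and one bit of it can suffice. It would be interesting to find a natural problem on which this happens. We have not optimized the powers of $n$ and of the logarithms, and we leave open what remains true for population-based algorithms.

\end{document}
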